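# SAFE-PAIR PREDICTION FROM FALLIBLE AUDITS WITHOUT A CONTAMINATION CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies conformal intervals whose calibration pool is selected by an imperfect causal graph. The existing guarantee requires error-free labels on a uniform subsample, reserves part of the miscoverage budget for a contamination certificate, and applies to a query fixed in advance. We propose Gated Audit Conformal Prediction (GACP), which uses an unbiased estimate of the number of safe scores and abstains when that estimate falls below an explicit threshold. GACP has finite-sample coverage $1-\alpha$ against arbitrary contaminating scores, under nonuniform sampling and under verification errors that may depend on the scores. With known error rates, its worst-case coverage approaches the nominal level exponentially fast in the audit size. With exact uniform labels and $\alpha\le1/3$, its interval always lies inside the certified interval. A second procedure uses one shared audit to cover queries and radii chosen after that audit is seen. Lower bounds determine the abstention threshold, the cost of the shared audit, and the price of selection up to constant factors in the stated regimes.

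## 1 INTRODUCTION

A perturbation screen contains many outcomes that the perturbation is not expected to reach. Prediction intervals for these *safe pairs* let an experimenter recognize off-target activity. The intervals are calibrated on other pairs that a working graph declares safe, so each missing edge can place an unsafe pair in the calibration pool. Follow-up assays can check some pool members, but they are expensive and can miss weak effects.

Anonymous (2027) introduced Certified Graph-Local Conformal Prediction (CGLCP) for this task. CGLCP verifies a uniform sample of the pool, computes an upper confidence bound on the unsafe count, and raises the conformal rank accordingly. Its main result (Theorem 2 there) gives coverage $1-\alpha$ for a prespecified query when every verified label is correct. That paper shows that false negatives can break coverage. It leaves nonuniform verification and adaptively selected queries open.

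The starting point here is that worst-case miscoverage is linear in the estimated number of safe scores, up to a cap at one. An unbiased estimate therefore suffices if it is never negative. A fallible or nonuniform audit can give a negative estimate, however, and clipping it at zero can push miscoverage close to $1/2$. We show that discarding small *positive* estimates as well repairs coverage in finite samples, and that all larger estimates can be used unchanged.

The contributions are:

1. We prove coverage $1-\alpha$ for fallible, nonuniform audits, with no failure budget (Theorem 2). In the setting of CGLCP with $\alpha\le1/3$, the new interval is contained in the old one. Its worst-case coverage is exactly $1-\alpha$ once a fraction $\alpha$ of the pool is verified (Proposition 1).
2. We prove simultaneous coverage for queries selected after a shared audit (Theorem 3). The correction depends on how the pools intersect the flagged pairs, and vanishes when nothing is flagged.
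3. We prove lower bounds (Theorem 4). Among valid procedures that apply no correction when nothing is flagged, the shared audit has optimal cost within a factor $\log(1/\alpha)/(1-\alpha)$ on every family of sufficiently large pools.

## 2 RELATED WORK

**Safe-Pair Conformal Inference.** Asiaee et al. (2026) formulated selective conformal inference under a partially learned causal graph. Anonymous (2027), the closest work, added query-local verification and a sharp bound for a fixed contaminated rank. Theorem 1 below averages that bound over a random rank. Their Appendix E.5 outlines a treatment of false negatives that reserves a second failure budget; Theorem 2 needs neither budget.

**Contaminated Calibration and Verification.** Clarkson et al. (2024) and Sesia et al. (2023) correct conformal thresholds under stochastic models of contamination or label noise. Bashari et al. (2025) label the largest scores exactly and remove confirmed outliers, with an error bound that depends on the outlier distribution. Wang (2026) certifies trimmed calibration using an independent clean sample. Yu et al. (2026) recover a conformal threshold from partial, exact verification of exchangeable data. In our setting the contaminating scores are arbitrary and the verifier makes errors.

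**Unbiased Weights and Concentration.** A p-value divided by an independent nonnegative weight of mean at most one remains valid (Ignatiadis et al., 2024). Xu et al. (2025) use related expectation arguments for randomly queried statistics. The ungated case of Theorem 2 is an instance of this principle. Our estimator combines the weights of Horvitz & Thompson (1952) with the misclassification correction of Rogan & Gladen (1978). The analysis of the gate starts from the bounded size-bias inequality (Ghosh & Goldstein, 2011; Arratia & Baxendale, 2015). The shared audit is a form of sensitivity sampling (Langberg & Schulman, 2010). Its analysis uses symmetrization (Vapnik & Chervonenkis, 1971) and concentration of combinatorial entropy (Boucheron et al., 2000). Two lower bounds use the second-moment method (Ingster & Suslina, 2003).

## 3 PROBLEM SETUP

### 3.1 Pools and scores

Fix a safe test pair with outcome $Y^\star$, prediction $\widehat f$, and score $R^\star=|Y^\star-\widehat f|$. The working graph selects a pool $S$ of $n\ge1$ calibration pairs with scores $R_a$. An unknown subset $U\subseteq S$ is unsafe. Write

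$$N=n+1,\qquad B=|U|,\qquad m=N-B.$$

The *safe mass* $m$ counts the safe calibration scores and the test score. Order the calibration scores as $R_{[1]}\le\dots\le R_{[n]}$, with $R_{[N]}=+\infty$ and $R_{[k]}=-\infty$ for $k\le0$. The interval of rank $k$ is $C(k)=\{y:|y-\widehat f|\le R_{[k]}\}$.

**Assumption 1 (Score-blind construction)** *The predictor, pools, and audit design are chosen without using the calibration or test scores.*

All probabilities are conditional on these choices and on $U$.

**Assumption 2 (Safe exchangeability)** *The $m$ scores $R^\star$ and $(R_a)_{a\in S\setminus U}$ are exchangeable. The unsafe scores are unrestricted and may depend on all the others.*

A procedure is *valid* if it covers with probability at least $1-\alpha$ for every $U$ and every such score law. The scores are *least favorable* if the safe scores are i.i.d., positive, and continuous, and all unsafe scores are zero.

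### 3.2 The certified benchmark

An *exact uniform audit* samples $s\ge1$ pool members without replacement, independently of the scores, and observes the number $X$ that are unsafe. For $0<\rho<\alpha$, CGLCP sets

$$\overline B=\max\{j\le n:\mathbb P(\mathrm{Hypergeom}(n,j,s)\le X)\ge\rho\},\qquad \beta=\frac{\alpha-\rho}{1-\rho},$$

and returns the interval of rank

$$k_{\rm cert}=N-\lfloor\beta(N-\overline B)\rfloor. \tag{1}$$

### 3.3 Fallible audits

A random vector is *negatively associated* if nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. Independent vectors qualify, as do the inclusion indicators of a uniform sample without replacement. The property is preserved by joining independent vectors and by taking nondecreasing functions of disjoint blocks (Joag-Dev & Proschan, 1983).

**Assumption 3 (Fallible audit)** *The audit reports evidence $\widehat W_a\ge0$ for each $a\in S$. There are known constants $b>0$ and $\kappa_a\ge0$ and, possibly on an enlarged probability space, variables $W_a\le\widehat W_a$ with values in $[0,b]$. The vector $(W_a)$ is negatively associated, independent of the scores, and satisfies*

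$$\mathbb EW_a=\kappa_a+\mathbf 1\{a\in U\}.$$

**Lemma 1 (Noisy flags)** *Let $V\subseteq S$ be independent of the scores, with negatively associated inclusion indicators and inclusion probabilities $\pi_a>0$. Given $V$ and all scores, suppose that sampled members are flagged independently, with probability at least $\theta_a$ if unsafe and at least $\phi_a$ if safe, where $0\le\phi_a<\theta_a$ are known. Then Assumption 3 holds with*

$$\widehat W_a=\frac{\mathbf 1\{a\text{ is flagged}\}}{\pi_a(\theta_a-\phi_a)},\qquad \kappa_a=\frac{\phi_a}{\theta_a-\phi_a},\qquad b=\max_a\frac1{\pi_a(\theta_a-\phi_a)}.$$

**Remark 1 (What must be known)** The choice $\phi_a=0$ is always allowed, so only a lower bound on sensitivity is needed. The actual error rates may vary across pairs and depend on every score. The exact uniform audit is the case $\pi_a=s/n$, $\theta_a=1$, $\phi_a=0$.

## 4 SHARP EFFECT OF AN ESTIMATED SAFE MASS

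A *mass rule* computes a statistic $\widetilde M\ge0$ from the audit and returns

$$C=C\big(N-\lfloor\alpha\widetilde M+\xi\rfloor\big), \tag{2}$$

where $\xi$ is uniform on $[0,1)$ and independent of everything else. Every rank determined by the audit, including Eq. (1), has this form with $\alpha\widetilde M$ an integer. The choice $\widetilde M=N$ gives the *ordinary* randomized conformal interval.

**Theorem 1 (Sharp coverage of a mass rule)** *Under Assumption 2, suppose that $\widetilde M\le M^\circ$, where $M^\circ$ is independent of the scores. Then*

$$\mathbb P(Y^\star\notin C)\le\mathbb E\min\{1,\alpha M^\circ/m\}. \tag{3}$$

*Equality holds if $\widetilde M=M^\circ$ and the scores are least favorable.*

Thus either $\mathbb EM^\circ\le m$ or $\mathbb P(M^\circ>0)\le\alpha$ suffices for coverage. We construct a statistic that satisfies at least one of these conditions for every $m$.

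## 5 GATED AUDIT CONFORMAL PREDICTION

### 5.1 A gate that offsets negative estimates

Define

$$A=N+\sum_a\kappa_a,\qquad \widehat M=A-\sum_a\widehat W_a,\qquad Z=\sum_aW_a.$$

Then $\widehat M\le A-Z$ and $\mathbb E(A-Z)=m$.

The positive part $[\widehat M]_+$ does not give a valid rule. Suppose every member is unsafe and is flagged independently with probability $1/2$, so that $\widehat M=N-2\,\mathrm{Bin}(n,1/2)$. As $n\to\infty$, the miscoverage in Eq. (3) tends to $1/2$ for every $\alpha$. Raising the cutoff above zero removes the bias responsible for this failure.

**Lemma 2 (Gating without upward bias)** *Under Assumption 3, if $mt\ge bA$, then*

$$\mathbb E\big[(A-Z)\mathbf 1\{A-Z\ge t\}\big]\le m.$$

GACP is the mass rule

$$\widetilde M=\widehat M\,\mathbf 1\{\widehat M\ge t\},\qquad t=\sqrt{2bA\log(e/\alpha)}. \tag{4}$$

It returns the whole line when $\widehat M<t$, and otherwise applies no safety margin.

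### 5.2 End-to-end coverage

**Theorem 2 (Coverage from a fallible audit)** *Under Assumptions 1–3, for every $\alpha\in(0,1)$, GACP satisfies*

$$\mathbb P(Y^\star\in C)\ge1-\alpha. \tag{5}$$

*If $Z\le A$ almost surely, as in an exact uniform audit, Eq. (5) also holds with $t=0$.*

*Conversely, take $t$ from Eq. (4), and suppose that $\alpha\le1/2$, $m\ge t$, and $\widehat W=W$. For least favorable scores,*

$$\mathbb P(Y^\star\in C)\le1-\alpha+\frac{2\alpha A}{m}\exp\Big\{-\frac{(m-t)^2}{2bA}\Big\}. \tag{6}$$

For a uniform sample of size $s$ with fixed, known error rates, $A/b$ has order $s$. When $m/N$ is bounded below, the excess in Eq. (6) is therefore $e^{-\Omega(s)}$. CGLCP, even with exact labels, loses a term proportional to $\rho$ and another proportional to $\overline B-B$ (Anonymous, 2027, Eq. (12)). Setting $\xi=0$ only enlarges our interval, so it preserves Eq. (5).

### 5.3 Comparison with the certified rank

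**Proposition 1 (Exactness and containment)** *For an exact uniform audit, take $t=0$, so that $\widetilde M=N-nX/s$.*

*(i) If $s\ge\alpha n$, coverage under least favorable scores equals $1-\alpha$ for every $B\in\{0,\dots,n\}$.*

*(ii) If $\alpha\le1/3$, then $C\subseteq C(k_{\rm cert})$ for every $\rho\in(0,\alpha)$, every data set, and every $\xi$.*

In particular the plug-in fraction $X/s$ is valid, although Section 5.1 of Anonymous (2027) regards an upper certificate as necessary. Their main simulation has $n=60$, $s=30$, $\alpha=0.1$, and $\rho=0.02$. At $X=0$, Eq. (1) gives $\overline B=5$ and rank 57. GACP with $\xi=0$ uses the ordinary rank 55.

Above the gate, the new rank cannot be lowered in turn.

**Proposition 2 (Minimal rank)** *Suppose the flagged set is $F=V'\cap U$, where $V'$ is independent of the scores, has a law not depending on $U$, and has inclusion probabilities $d_a>0$. Take $\widehat W_a=\mathbf 1\{a\in F\}/d_a$ and $\kappa_a=0$. Let $M'(F)\ge\widetilde M(F)$ define a valid mass rule. Then $M'(F_0)=\widetilde M(F_0)$ whenever $\mathbb P(F_0\subseteq V')>0$, $\widehat M(F_0)\ge t$, and $|F_0|<(1-\alpha)N$.*

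## 6 SHARED AUDITS AND THEIR LIMITS

### 6.1 Choosing queries after the audit

Let $\mathcal Q$ be a finite collection of safe queries. Different radii around one test pair count as different queries. Query $q$ has pool $S_q$ and quantities $N_q,B_q,m_q$ as before. Pools may overlap, and $U$ now denotes the unsafe pairs in their union. With sensitivity bounds $\theta_a>0$, put

$$N(a)=\min\{N_q:a\in S_q\},\qquad \mathcal H=\sum_a\frac1{\theta_aN(a)},\qquad \lambda_\alpha=\frac{\log(1/\alpha)}{1-\alpha}.$$

Choose $\lambda$ with $\lambda_\alpha\le\lambda\le\min_a\theta_aN(a)$, and assay each pair independently with probability $\lambda/(\theta_aN(a))$. The expected number of assays is $\lambda\mathcal H$. Write $d_a=\lambda/N(a)$ and $b_q=N_q/\lambda$.

**Assumption 4 (Shared audit)** *The flagged set $\widehat F$ contains a set $F\subseteq U$ that includes each unsafe pair independently with probability $d_a$. Assumption 2 holds for every query conditionally on the audit record.*

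The coupling that proves Lemma 1 gives the first condition. The second is the form of exchangeability assumed by CGLCP.

For a set $F$ of pairs, define

$$Z_q(F)=\sum_{a\in F\cap S_q}\frac1{d_a},\qquad T(F)=|\{F\cap S_q:q\in\mathcal Q\}|,\qquad \Gamma(F)=12\log T(F)+8\log\frac{3\lambda}{\alpha}.$$

Set $\widetilde M_q(\varnothing)=N_q$. For $F\ne\varnothing$, suppressing the argument $F$, set

$$\widetilde M_q=\Big[1-\frac{\lambda_\alpha+1}{\lambda}\Big]_+\Big[N_q-Z_q-\sqrt{2b_qZ_q\Gamma}-b_q\Gamma\Big]_+. \tag{7}$$

**Theorem 3 (Coverage after selection)** *Under Assumptions 1 and 4, let $\alpha_q\ge0$ be arbitrary functions of the audit record with $\sum_q\alpha_q\le\alpha$. Let $C_q$ have rank $N_q-\lfloor\alpha_q\widetilde M_q(\widehat F)+\xi\rfloor$ in pool $S_q$. Then*

$$\mathbb P(Y_q^\star\in C_q\text{ for all }q\in\mathcal Q)\ge1-\alpha.$$

*If $\widehat F=F$ and $\overline\Gamma=\mathbb E\Gamma(F)$, then for every $q$,*

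$$\mathbb E[m_q-\widetilde M_q]_+\le2\sqrt{b_qB_q\overline\Gamma}+2b_q\overline\Gamma. \tag{8}$$

Unselected queries receive $\alpha_q=0$. An analyst may thus inspect the flags, choose a test pair and a radius, and spend all of $\alpha$ there. Since $T(F)\le\min\{|\mathcal Q|,2^{|F|}\}$, a few flags incur a bounded complexity term however many queries were considered.

All radii around $K$ test pairs together have $\mathcal H\le K\log(\max_qN_q)/\min_a\theta_a$. Indeed, within one nested family, the $j$th nearest member lies only in pools with $N_q\ge j+1$.

### 6.2 Lower bounds

Call a procedure *lossless* if, whenever nothing is flagged, its level-$\alpha$ output for each query is contained in the ordinary interval.

**Theorem 4 (Necessary costs)** *Suppose each assay of an unsafe pair $a$ raises a flag with probability $\theta_a$, independently of everything else, and safe pairs are never flagged.*

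*(i) Audit size. Let $(1-\alpha)N_q\ge1$ for all $q$. Consider a lossless procedure that is valid for each prespecified query. Its audit must be score-blind but may be adaptive and repeat assays. When $U=\varnothing$, it uses at least $\mathcal H$ assays in expectation. For every $\epsilon>0$, there are pool families on which it uses at least $(\lambda_\alpha-\epsilon)\mathcal H$.*

*For the remaining parts, let $\theta_a=\theta<1$, assay each pair independently with probability $\pi$, and put $b=1/(\pi\theta)$.*

*(ii) Abstention. Consider any valid procedure on one pool. If the calibration outcomes are i.i.d. and a uniformly random set of $m-1$ members is safe, then*

$$\mathbb P(\text{the output is bounded})^2\le\alpha\exp\Big\{\frac{(m-1)^2}{(1-\theta)bn}\Big\}.$$

*(iii) Selection. Take $K$ disjoint pools of size $n$, an integer $1\le B\le N/2$, and $\alpha\le1/2$. Suppose mass rules $(\widetilde M_q)$ are valid for every audit-dependent choice of one query. Then, for some $q$ and some $U$ with at most $B$ members per pool,*

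$$\mathbb E[m_q-\widetilde M_q]_+\ge\frac14\Big\lfloor\min\big\{B,\sqrt{(1-\theta)bB\log K}\big\}\Big\rfloor.$$

Theorem 3 with $\lambda=\lambda_\alpha$ is lossless and costs $\lambda_\alpha\mathcal H$. By part (i), this is within a factor $\lambda_\alpha$ of optimal, and $\lambda_\alpha$ is the smallest multiplier of $\mathcal H$ that works for all families. At $\alpha=0.1$ it is about 2.56. At this minimal budget any flag causes abstention; Eq. (8) shows what a larger $\lambda$ buys.

By part (ii), bounded output with probability $1/2$ requires $m^2\ge(1-\theta)bn\log(1/(4\alpha))$. This has the order of $t^2$ in Eq. (4) for fixed $\theta<1$ and $\alpha\le1/8$. Part (iii) matches Eq. (8), up to constants and rounding, for fixed $\theta<1$ when $K\ge3\lambda/\alpha$ and $B\ge b\log K$.

## 7 DISCUSSION

For a fixed query, a lower bound on assay sensitivity is enough for finite-sample coverage, and no confidence bound on contamination is needed. Safe exchangeability remains essential, and selection in Theorem 3 may use the audit but not the scores.

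The sharpness statements are worst-case. When labels are exact and unsafe scores are large, calibrating only on verified safe pairs can give shorter intervals. The constants in Eqs. (4) and (7) are conservative for small pools. For a uniform design with common error bounds, a smaller gate can be validated by evaluating Eq. (3) at each $B=0,\dots,n$. The results are theoretical, and their performance on perturbation data remains to be evaluated.

## A PROOFS FOR A FIXED QUERY

### A.1 Proof of Lemma 1

Let $p_a$ be the conditional flag probability of a sampled member. Let $p_a^-$ equal $\theta_a$ on $U$ and $\phi_a$ elsewhere. Represent the flag as $\mathbf 1\{a\in V\}\mathbf 1\{\upsilon_a\le p_a\}$, where the $\upsilon_a$ are i.i.d. uniform variables independent of $V$ and the scores. Set

$$W_a=\frac{\mathbf 1\{a\in V\}\mathbf 1\{\upsilon_a\le p_a^-\}}{\pi_a(\theta_a-\phi_a)}\le\widehat W_a.$$

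This vector is independent of the scores and has the required range and means. The two families of indicators are jointly negatively associated, and the $W_a$ are nondecreasing functions of disjoint pairs of them. ∎

### A.2 Proof of Theorem 1

Let $r=1+|\{a\in S\setminus U:R_a\ge R^\star\}|$. Exchangeability gives $\mathbb P(r\le j)\le\min\{1,j/m\}$ for integers $j\ge0$.

Put $L=\lfloor\alpha\widetilde M+\xi\rfloor$. A miss implies $r\le L$. Indeed, a miss is impossible if $L=0$. If $1\le L\le n$, it means that at most $L-1$ calibration scores are at least $R^\star$. If $L\ge N$, then $r\le m\le L$. For least favorable scores, $r$ is uniform on $\{1,\dots,m\}$ and a miss is equivalent to $r\le L$.

Now use $L\le\lfloor\alpha M^\circ+\xi\rfloor$ and condition on $(M^\circ,\xi)$. Because $m$ is an integer, $\mathbb E_\xi\min\{m,\lfloor u+\xi\rfloor\}=\min\{m,u\}$ for all $u\ge0$. Both claims follow. ∎

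### A.3 Proof of Lemma 2

If $t>A$, the expectation is zero. Otherwise put $x=A-t\ge0$ and $\mu=\mathbb EZ=A-m$. If $\mathbb P(Z>x)=0$, the expectation equals $m$. In the remaining case, with $y=\mathbb E[Z\mid Z>x]$, it equals

$$m-(A-y)\mathbb P(Z>x).$$

It suffices to show $y\le A$.

Using $W_a\le b$, then negative association, then $W_a\ge0$,

$$\mathbb E\big[W_a[Z-x-b]_+\big]\le\mathbb E\big[W_a[Z-W_a-x]_+\big]\le\mathbb EW_a\cdot\mathbb E[Z-x]_+.$$

Sum over $a$ and use $Z[Z-x-b]_+\ge Z(Z-x-b)\mathbf 1\{Z>x\}$. Dividing by $\mathbb P(Z>x)$ gives

$$\mathbb E[Z(Z-x-b)\mid Z>x]\le\mu(y-x).$$

By Jensen's inequality the left side is at least $y(y-x-b)$. Rearranging,

$$(y-\mu)(1-x/y)\le b.$$

If $y>A$, the first factor exceeds $m$ and the second is at least $t/A$. The product would exceed $mt/A\ge b$, a contradiction. ∎

### A.4 Proof of Theorem 2

Keep $\mu=A-m$. For every real $u$, negative association and convexity on $[0,b]$ give

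$$\mathbb Ee^{uZ}\le\prod_a\mathbb Ee^{uW_a}\le\exp\{(\mu/b)(e^{ub}-1)\}.$$

The Poisson Chernoff bounds therefore apply, with exponents $v^2/(2b\mu)$ for the lower tail and $v^2/(2b(\mu+v/3))$ for the upper tail. In particular,

$$\mathbb P(Z\le\mu-v)\le e^{-v^2/(2bA)}\quad(v\ge0),\qquad \mathbb P(Z\ge\mu+v)\le e^{-v^2/(2bA)}\quad(0\le v\le m). \tag{9}$$

**Coverage.** The map $z\mapsto z\mathbf 1\{z\ge t\}$ is nondecreasing. Hence $\widetilde M\le M^\circ:=(A-Z)\mathbf 1\{A-Z\ge t\}$, which is independent of the scores.

If $mt\ge bA$, Lemma 2 gives $\mathbb EM^\circ\le m$. If $mt<bA$, then $m<t$ because $t^2\ge2bA$, and Eq. (9) gives

$$\mathbb P(M^\circ>0)\le\exp\Big\{-\frac{(t-m)^2}{2bA}\Big\}\le\exp\Big\{-\frac{t^2}{2bA}+\frac{mt}{bA}\Big\}\le\alpha.$$

In both cases Theorem 1 yields Eq. (5). If $Z\le A$ and $t=0$, then $M^\circ=A-Z$ has mean $m$, and Theorem 1 applies again. For an exact uniform audit, $Z=nX/s\le n<A$.

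**Sharpness.** Here $\mathbb E\widehat M=m$. By the equality case of Theorem 1, coverage exceeds $1-\alpha$ by

$$\frac1m\,\mathbb E\big[\alpha\widehat M-\min\{m,\alpha\widetilde M\}\big].$$

The integrand vanishes when $t\le\widehat M\le m/\alpha$ and is always at most $\alpha A$. Since $m/\alpha\ge2m$, Eq. (9) bounds each of $\mathbb P(\widehat M<t)$ and $\mathbb P(\widehat M>m/\alpha)$ by $e^{-(m-t)^2/(2bA)}$. This proves Eq. (6). ∎

### A.5 Proof of Proposition 1

Let $y=s-X$ be the number of sampled safe members, so that $\widetilde M=1+ny/s$.

(i) If $s\ge\alpha n$, then $\alpha\widetilde M\le\alpha+y\le m$. The cap in Eq. (3) is inactive, and miscoverage equals $\alpha\mathbb E\widetilde M/m=\alpha$.

(ii) Fix the observed $y$ and put $j=n-\overline B$. We claim that

$$(1-2\rho)j\le ny/s. \tag{10}$$

We may assume $j>ny/s$, which implies $j>y$. Let $Y_j$ count the safe members in a uniform sample of size $s$ from a pool with $j$ safe members. Maximality of $\overline B$ gives $\mathbb P(Y_{j-1}\ge y)<\rho$.

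A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Such a sum with integer mean has that mean as a median (Jogdeo & Samuels, 1968). Since $\mathbb EY_j>y$, decreasing the Bernoulli parameters until the mean is $y$ shows that $\mathbb P(Y_j\ge y)\ge1/2$.

Obtain $Y_{j-1}$ from $Y_j$ by making a uniformly chosen safe member unsafe. Any $y$ given safe members all survive with probability $1-y/j$. Thus $\rho>(1-y/j)/2$, so $(1-2\rho)j<y\le ny/s$. This proves Eq. (10).

For $\alpha\le1/3$,

$$(1-\rho)\{\alpha(1-2\rho)-\beta\}=\rho(1-3\alpha)+2\alpha\rho^2\ge0.$$

Therefore $\beta(N-\overline B)=\beta(j+1)\le\alpha(1+ny/s)=\alpha\widetilde M$. The rank in Eq. (2) is at most $k_{\rm cert}$. ∎

### A.6 Proof of Proposition 2

Take $U=F_0$ and least favorable scores. Every possible flagged set is a subset of $F_0$ and passes the gate, so $\mathbb E\widetilde M=m$. Also $\alpha\widetilde M\le\alpha N<m$. By Theorem 1, miscoverage is exactly $\alpha$. The event $F=F_0$ has positive probability, so $M'(F_0)>\widetilde M(F_0)$ would make the miscoverage of $M'$ exceed $\alpha$. ∎

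## B PROOFS FOR SHARED AUDITS AND LOWER BOUNDS

### B.1 A deviation bound measured on the flagged set

**Lemma 3 (Uniform deviation)** *For $F$ as in Assumption 4, with the convention $0/0=0$, let*

$$\Delta=\max_q\frac{[B_q-Z_q(F)]_+^2}{b_q(B_q+Z_q(F))}.$$

*Then $\mathbb P(\Delta>\Gamma(F))\le\alpha/(2\lambda)$.*

**Proof.** We use the following result of Boucheron et al. (2000). If $T$ is the number of traces of a set family on finitely many independent random points and $H=\log_2T$, then $\mathbb Ee^{uH}\le\exp\{(e^u-1)\mathbb EH\}$ for every real $u$.

It applies to $T(F)$: let the point indexed by $a\in U$ be $a$ when $a\in F$, and otherwise a dummy point in no pool. With $h=\mathbb E\log T(F)$ and $u=-2\log2$,

$$\mathbb E\,T(F)^{-2}\le\exp\{-3h/(4\log2)\}\le e^{-h}. \tag{11}$$

Let $F'$ be an independent copy of $F$. Define $\Delta'$ like $\Delta$, with $Z_q(F')$ in place of $B_q$. Condition on $F\cup F'$ and $F\cap F'$. For the trace $I=S_q\cap(F\cup F')$,

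$$Z_q(F')-Z_q(F)=\sum_{a\in I\cap(F\triangle F')}\frac{\varepsilon_a}{d_a}=:\Sigma_I,$$

where the $\varepsilon_a$ are independent uniform signs. Since $1/d_a\le b_q$ on $S_q$, the conditional variance $v_I$ of $\Sigma_I$ is at most $b_q(Z_q(F)+Z_q(F'))$. Hence $\Delta'\le\max_I[\Sigma_I]_+^2/v_I$.

Hoeffding's inequality gives $\mathbb P([\Sigma_I]_+^2/v_I>z)\le e^{-z/2}$. Integrating, $\exp\{[\Sigma_I]_+^2/(4v_I)\}$ has conditional mean at most 2. Sum over the traces and use $T(F\cup F')\le T(F)T(F')$ to obtain

$$\mathbb E\exp\{\Delta'/4-\log T(F)-\log T(F')\}\le2.$$

For $z\ge0$, the function $z'\mapsto[z'-z]_+^2/(z'+z)$ is convex on $[0,\infty)$. Also $\mathbb EZ_q(F')=B_q$. Thus $\mathbb E[\Delta'\mid F]\ge\Delta$, and Jensen's inequality over $F'$ gives

$$\mathbb E\big[e^{\Delta/4-h}/T(F)\big]\le2. \tag{12}$$

By Cauchy–Schwarz, Eqs. (11) and (12) imply $\mathbb E[e^{\Delta/8}T(F)^{-3/2}]\le\sqrt2$. Markov's inequality gives $\mathbb P(\Delta>\Gamma)\le\sqrt2\,\alpha/(3\lambda)\le\alpha/(2\lambda)$. ∎

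### B.2 Proof of Theorem 3

We use $1\le\lambda_\alpha\le1+\log(1/\alpha)$, which implies $\Gamma\ge\max\{8,\lambda_\alpha+1\}$.

Both $Z_q$ and $T$ are nondecreasing under inclusion, and Eq. (7) is at most $N_q$. Hence $\widetilde M_q(\widehat F)\le\widetilde M_q(F)$. Apply Theorem 1 conditionally on the audit record and take a union bound. The probability of any miss is at most $\mathbb E\Psi$, where

$$\Psi=\min\Big\{1,\ \alpha\max_q\widetilde M_q(F)/m_q\Big\}.$$

Put $\delta=\max_qB_q/N_q$ and $p=\mathbb P(F=\varnothing)$. Since $d_a\ge\lambda/N_q$ on $S_q$, we have $p\le e^{-\lambda\delta}$.

**No flags.** The convex function $z\mapsto e^{-\lambda_\alpha z}$ equals $1-z$ at $z=0$ and at $z=1-\alpha$. It is therefore at most $\max\{\alpha,1-z\}$ on $[0,1]$. On $F=\varnothing$,

$$\Psi=\min\Big\{1,\frac{\alpha}{1-\delta}\Big\}\le\alpha e^{\lambda_\alpha\delta}\le\alpha\Big\{1+\frac{\lambda_\alpha}{\lambda}(e^{\lambda\delta}-1)\Big\},$$

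where the last step uses convexity and $\lambda_\alpha\le\lambda$. As $pe^{\lambda\delta}\le1$,

$$\mathbb E[\Psi;F=\varnothing]\le\alpha p+\alpha(1-p)\lambda_\alpha/\lambda. \tag{13}$$

**Some flags.** We show that

$$\mathbb E[\Psi;F\ne\varnothing]\le\alpha(1-p)(1-\lambda_\alpha/\lambda). \tag{14}$$

If $\lambda\le\lambda_\alpha+1$, the left side is zero, so assume otherwise. When $\Delta\le\Gamma$, the quantity $v=[B_q-Z_q]_+$ satisfies $v^2\le b_q\Gamma(v+2Z_q)$. Thus $v\le b_q\Gamma+\sqrt{2b_qZ_q\Gamma}$, and the second factor in Eq. (7) is at most $m_q$. If also $F\ne\varnothing$, it follows that $\Psi\le\alpha\{1-(\lambda_\alpha+1)/\lambda\}$.

Next, $\Delta\le\max_qB_q/b_q=\lambda\delta$. The event $\Delta>\Gamma$ is therefore impossible unless $\lambda\delta>1$, in which case $1-p>1/2$. In either case Lemma 3 gives $\mathbb P(\Delta>\Gamma)\le\alpha(1-p)/\lambda$. Adding the two contributions proves Eq. (14). Equations (13) and (14) give $\mathbb E\Psi\le\alpha$.

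**Efficiency.** The definition of $\widetilde M_q$ implies

$$[m_q-\widetilde M_q]_+\le[Z_q-B_q]_++\sqrt{2b_qZ_q\Gamma}+b_q\Gamma+(\lambda_\alpha+1)b_q.$$

Since $\mathrm{Var}(Z_q)\le b_qB_q$, the first term has mean at most $\sqrt{b_qB_q}$. By Cauchy–Schwarz the second has mean at most $\sqrt{2b_qB_q\overline\Gamma}$. The lower bound on $\Gamma$ now gives Eq. (8). ∎

### B.3 Proof of Theorem 4(i)

Take $U\subseteq S_q$ and least favorable scores. The audit is independent of the scores, so losslessness, validity, and Theorem 1 imply

$$\mathbb P_U(\text{no flag})\,\min\Big\{1,\frac{\alpha N_q}{N_q-|U|}\Big\}\le\alpha. \tag{15}$$

Let $J_a$ be the number of assays of $a$ when every answer is negative. Take $U=\{a\}$ and a pool containing $a$ with $N_q=N(a)$. Running the audit with the same internal randomness gives

$$\mathbb P_{\{a\}}(\text{no flag})=\mathbb E(1-\theta_a)^{J_a}\ge1-\theta_a\mathbb EJ_a.$$

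Since $\alpha N(a)\le N(a)-1$, Eq. (15) bounds this probability by $1-1/N(a)$. Hence $\mathbb EJ_a\ge1/(\theta_aN(a))$, and summing gives $\mathcal H$.

For the second claim, let $\theta_a=1$, and let the pools be all $n$-subsets of a set of size $P$, with $\alpha N\ge1$. Then $\mathcal H=P/N$. Put $u=\lceil(1-\alpha)N\rceil\le n$ and $V=\{a:J_a\ge1\}$. By Eq. (15), $\mathbb P(V\cap U=\varnothing)\le\alpha$ for every $U$ of size $u$. Averaging over $U$ and applying Jensen's inequality,

$$\alpha\ge\mathbb E\prod_{i=0}^{u-1}\Big[1-\frac{|V|}{P-i}\Big]_+\ge\Big[1-\frac{\mathbb E|V|}{P-u+1}\Big]_+^u.$$

Thus $\mathbb E|V|\ge(P-u+1)(1-\alpha^{1/u})$. Divide by $\mathcal H$, let $P\to\infty$, and then let $N\to\infty$. The resulting lower bound tends to $\lambda_\alpha$. ∎

### B.4 Proof of Theorem 4(ii) and (iii)

**A second-moment bound.** Fix $B$ unsafe pairs, and form an alternative by making a uniformly random subset $J$ of $D$ of them safe. The record of one pair is "not assayed", "flagged", or "passed". These outcomes have probabilities $(1-\pi,\pi\theta,\pi(1-\theta))$ if the pair is unsafe and $(1-\pi,0,\pi)$ if it is safe. Under the unsafe law, their likelihood ratio has mean one and second moment $1+c$, where $c=1/((1-\theta)b)$.

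Let $\Lambda$ be the likelihood ratio of the whole record, and let $J'$ be an independent copy of $J$. Since $\mathbb P(I\subseteq J')\le(D/B)^{|I|}$ for every fixed set $I$,

$$\mathbb E\Lambda^2=\mathbb E(1+c)^{|J\cap J'|}=\mathbb E\sum_{I\subseteq J}c^{|I|}\mathbf 1\{I\subseteq J'\}\le(1+cD/B)^D\le e^{cD^2/B}. \tag{16}$$

**Part (ii).** Take $U=S$ as the null, with the same law of calibration outcomes. Assumption 2 then places no restriction on $Y^\star$. Taking $Y^\star$ to be a constant tending to infinity shows that a valid output is bounded with null probability at most $\alpha$. Apply Cauchy–Schwarz and Eq. (16) with $B=n$ and $D=m-1$.

**Part (iii).** Let $D$ be the integer part appearing in the bound, and assume $D\ge1$. Suppose that every expected shortfall in the statement is less than $D/4$.

Under the null, each pool has $B$ unsafe members and mass $m=N-B\ge D$. Define

$$G=\max_q\widetilde M_q,\qquad \psi=\min\{1,[G-m]_+/D\}.$$

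Select a query attaining $G$. Validity and Theorem 1 give $\mathbb E\min\{G,m/\alpha\}\le m$. Since $m/\alpha\ge m+D$,

$$D\,\mathbb E\psi\le\mathbb E[m-G]_+<D/4.$$

Under the alternative, choose a pool $q$ uniformly and make $D$ of its unsafe members safe as above. Its mass becomes $m+D$, and $D\psi\ge D-[m+D-\widetilde M_q]_+$. The alternative mean of $\psi$ therefore exceeds $3/4$.

The likelihood ratio $\Lambda$ is now the average of $K$ independent variables of mean one. By Eq. (16), each has second moment at most $K$, so $\mathbb E\Lambda^2\le2$. Consequently

$$\frac9{16}<(\mathbb E\Lambda\psi)^2\le\mathbb E\Lambda^2\cdot\mathbb E\psi<\frac12,$$

a contradiction. ∎
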